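# Optimal Trade-offs between Histogram Accuracy and Single-Target Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jurado, Gonze, Alvim and Palamidessi computed how well an *uninformed* adversary, whose prior on datasets is uniform, can guess one person's value from $n$ shuffled randomized responses. They found that noise adds little to shuffling, and suggested that shuffling alone may give the best trade-off with utility. We determine how much better an arbitrary mechanism can do if it must estimate the histogram of every dataset within $\alpha$, with probability at least $1-\beta$.

For binary values we give a closed formula for the least leakage, valid for all $n$, $\alpha$ and $\beta$. For large $n$ and 95% confidence, the leakage is exactly zero once $\alpha$ reaches about 64% of the sampling margin of error. This fraction tends to one half as $\beta\to0$. Among single-message shuffle protocols, randomized response is asymptotically optimal, yet at the same 95% accuracy it retains about 84% of the shuffle's leakage.

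We also find the asymptotically exact trade-off for $k\to\infty$ values when $n\gg k\ln k$. For each fixed $k$ and $\beta\le1/4$, we construct a release with error $O(\sqrt{n\ln(1/\beta)})$ that gives no guessing advantage under any i.i.d. prior. Our mechanisms require the histogram to be post-processed before the adversary sees it.

**Index Terms:** quantitative information flow, shuffle model, Bayes vulnerability, privacy–utility trade-off

## I. Introduction

In the shuffle model [2]–[4], each user randomizes her value and a shuffler hides who sent which message. Most analyses of this model concern the strong adversary of differential privacy (DP), who knows every record but one.

Jurado et al. [1] used quantitative information flow (QIF) to study an adversary who knows no record and wants to guess the value of one target. Shuffling alone leaves her an advantage of order $\sqrt{\ln k/(kn)}$ when $n\ge k\ln k$. Adding $k$-ary randomized response ($k$-RR) only rescales this advantage, while it costs accuracy. They concluded that shuffling alone may be the better choice against this adversary.

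That comparison is within one family of mechanisms. We fix an accuracy requirement and ask for the least leakage of *any* mechanism that meets it. Accuracy is required on every dataset, because the analyst cannot assume that the real data follow the adversary's prior.

The best mechanisms do not add independent noise. They pool histograms that favor one guess with histograms that favor another, in proportions chosen so that the evidence cancels.

### A. Contribution

- For $k=2$ we find the optimal leakage exactly (Theorem 5). The closed formula of [1] for shuffling is the case $\alpha=\beta=0$. The optimum is unchanged if the adversary may have any i.i.d. prior (Proposition 6).
- For $k=2$ we prove that randomized response is asymptotically optimal among single-message shuffle protocols (Theorem 8). It keeps a constant fraction of the shuffle's leakage at accuracies where the optimum is zero (Corollary 7).
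- For $k=2$ and $\beta\le1/4$, zero leakage against an adversary who knows $t$ records costs error $\Theta(\min\{n,\sqrt{n(t+\ln(1/\beta))}\})$ (Theorem 9). The limiting binary trade-off can also be attained under $(\epsilon,\delta)$-DP, for fixed $\epsilon$ and inverse-polynomial $\delta$ (Proposition 10).
- For $k\to\infty$ and $n\gg k\ln k$, we determine the least fraction of the shuffle's leakage that an accurate mechanism must keep (Theorem 12).
- For each fixed $k$, we construct an accurate mechanism whose output never reverses the ranking of the target's values under any i.i.d. prior. Its error has optimal order as $n\to\infty$ (Theorem 13).

### B. Related Work

Su, Cheng and Wang analyzed guessing the position of a target's message [6] and mutual information [7] in the shuffle model. They note in [6] that the leakage of mechanisms other than $k$-RR against an uninformed adversary remained unclear. Shvets [8] and Takagi and Liew [9] optimize the accuracy of shuffle protocols under DP constraints.

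The closest notion to our zero leakage is the *perfect sample privacy* of Rassouli, Rosas and Gündüz [10], which builds on work on perfect privacy such as [11]. They showed that a release can be informative while being independent of each record. Their utility is mutual information under the prior, which gives no error guarantee on a particular dataset. Asoodeh et al. [12] trade one guessing probability against another, also under a prior. Liao et al. [13] impose a hard bound on the error of a binary histogram, but measure leakage about the whole dataset. We know of no earlier determination of the trade-off studied here.

Several ingredients are classical:

- splitting a centered law into centered two-point laws [14];
- extremal couplings for a sum with given marginals [15];
- de Moivre's binomial identity [16];
- the duality between bounded indistinguishability and low-degree polynomials [17].

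The polynomials that we call flat in the proof of Theorem 13 are the simplest quasi-invariants of Chalykh and Veselov [18].

### C. Plan of the paper

Sections II and III give the background and the model. Section IV treats binary values, Section V better informed adversaries, and Section VI general $k$. Sections VII and VIII discuss the results and conclude. Proofs are in the Appendix.

## II. Preliminaries

### A. QIF

A dataset is a tuple $x\in\mathcal K^n$, where $|\mathcal K|=k\ge2$. Its histogram is $h(x)$. A *mechanism* $\mathsf M$ is a channel from datasets to a finite set of outputs.

Let the records $X_1,\dots,X_n$ be i.i.d. with law $\pi$, and let $Y$ be the output. The *single-target leakage* is the largest increase in the Bayes vulnerability [5] of one record:

$$\mathcal L(\pi,\mathsf M)=\max_i\sum_y\max_{a\in\mathcal K}\Pr(X_i=a,\,Y=y)-\max_a\pi_a .$$

We write $\mathcal L(\mathsf M)$ when $\pi$ is uniform. Thus $\mathcal L(\mathsf M)=0$ exactly when $Y$ is independent of each $X_i$ under the uniform prior. We write $[u]_+=\max\{u,0\}$.

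### B. Shuffling and $k$-RR

The shuffle $\mathsf S$ permutes the records uniformly at random. The $k$-RR channel $\mathsf N$ keeps each record with probability $p\ge1/k$, and otherwise replaces it by a uniformly chosen different value. Cascades are read from left to right. Jurado et al. [1] proved that

$$\mathcal L(\mathsf{NS})=\frac{kp-1}{k-1}\,\mathcal L(\mathsf S),\qquad\text{and, for }k=2,\qquad \mathcal L(\mathsf S)=\frac1{2^n}\binom{n-1}{\lfloor (n-1)/2\rfloor}. \tag{1}$$

In a *single-message shuffle protocol*, all users independently apply the same randomizer, and the output is the multiset of messages. The randomizer may depend on $n$ and need not be differentially private.

## III. QIF model for accurate releases

**Definition 1 (Accuracy).** A mechanism is *$(\alpha,\beta)$-accurate* if some estimator $e$, mapping outputs to $\mathbb R^k$, satisfies

$$\Pr\big(\|e(Y)-h(x)\|_\infty>\alpha\ \big|\ X=x\big)\le\beta\qquad\text{for every dataset }x.$$

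**Definition 2 (Optimal leakage).** For given $n$ and $k$, $\mathcal L^*(\alpha,\beta)$ is the infimum of $\mathcal L(\mathsf M)$ over all $(\alpha,\beta)$-accurate mechanisms.

**Example 3 (Three users).** Let $n=3$ and $\mathcal K=\{\mathtt a,\mathtt b\}$, so that the shuffle leaks $1/4$. Release 1 if the number of $\mathtt a$'s is even, and 2 if it is odd. The error is always 1, whereas a constant output has worst-case error at least $3/2$. Parity is independent of each record, so the leakage is zero.

A *histogram mechanism* is one whose output law depends only on $h(x)$.

**Lemma 4 (Reduction to histograms).** If $\mathsf M$ is $(\alpha,\beta)$-accurate, then so is the histogram mechanism $\mathsf{SM}$. Moreover, $\mathcal L(\pi,\mathsf{SM})\le\mathcal L(\pi,\mathsf M)$ for every $\pi$.

Write $H=h(X)$ and $D_a=H_a-n/k$. For a histogram mechanism, exchangeability gives

$$\Pr(X_i=a,\,Y=y)=\tfrac1n\,\mathbb E[H_a\mathbf 1_{Y=y}],\qquad \mathcal L(\mathsf M)=\tfrac1n\,\mathbb E\max_a\mathbb E[D_a\mid Y]. \tag{2}$$

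The first identity holds for every $\pi$, and the second for uniform $\pi$.

## IV. Optimal leakage of a binary value against an uninformed adversary

In this section $k=2$, so the analyst estimates a single count.

### A. Leakage formula

Let $B_j=\binom{n-1}{j}$, with $B_j=0$ outside $0\le j\le n-1$. Let $B_*=\max_jB_j$.

**Theorem 5 (Optimal leakage: closed formula).** Let $n\ge1$, $\alpha\ge0$, $0\le\beta\le1$ and $w=\lfloor2\alpha\rfloor$. Then

$$\mathcal L^*(\alpha,\beta)=\frac1{2^n}\Big[(1-\beta)\max_{j\in\mathbb Z}\,(B_j+B_{j+w})-B_*\Big]_+ ,$$

and a histogram mechanism attains this value.

For intuition, counts below $n/2$ carry evidence for one value, and counts above $n/2$ carry evidence for the other. Two counts can share an accurate output when they differ by at most $w$. The optimal mechanism cancels as much evidence as possible between such pairs. It then uses the failure probability $\beta$ to cancel more.

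**Proposition 6 (The uniform prior is the worst i.i.d. prior).** Every binary histogram mechanism satisfies

$$\mathcal L\big((q,1-q),\mathsf M\big)\le\big(4q(1-q)\big)^{n/2}\,\mathcal L(\mathsf M)\qquad(0\le q\le1).$$

### B. Analysis of leakage behavior

Under the uniform prior, the count has standard deviation $\sqrt n/2$. Its *margin of error* at confidence $1-\beta$ is asymptotically $z_\beta\sqrt n/2$, where $\Pr(|N(0,1)|>z_\beta)=\beta$. Define

$$G(\lambda)=\max_{v\in\mathbb R}\big(e^{-v^2/2}+e^{-(2\lambda-v)^2/2}\big).$$

**Corollary 7 (Limiting trade-off).** Fix $\lambda>0$ and $0<\beta<1/2$, and let $\alpha=\lambda\sqrt n/2$. Then

$$\lim_{n\to\infty}\frac{\mathcal L^*(\alpha,\beta)}{\mathcal L(\mathsf S)}=\big[(1-\beta)G(\lambda)-1\big]_+ .$$

The equation $(1-\beta)G(\lambda_0)=1$ has a unique positive solution. If $\lambda>\lambda_0$, then $\mathcal L^*(\alpha,\beta)=0$ for all large $n$. As $\beta\to0$, we have $\lambda_0/z_\beta\to1/2$.

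For example, take $n=200$ and $\beta=0.05$. The shuffle has vulnerability $0.5282$, and the margin of error is $\pm14$. Theorem 5 gives vulnerability exactly $1/2$ with error $\pm9$.

No choice of local randomizer reproduces this gain.

**Theorem 8 (Optimal single-message shuffle protocols).** Fix $\lambda>0$ and $0<\beta<1$. Let $\mathcal L^{\rm sh}$ be the infimum of the leakage over all $(\lambda\sqrt n/2,\beta)$-accurate single-message shuffle protocols for binary values. Then

$$\lim_{n\to\infty}\frac{\mathcal L^{\rm sh}}{\mathcal L(\mathsf S)}=\frac1{\sqrt{1+\lambda^2/z_\beta^2}},$$

and randomized response attains this limit.

The table evaluates both results at the accuracy $\lambda_0$ where the optimal leakage vanishes.

| $\beta$ | $z_\beta$ | $\lambda_0$ | $\lambda_0/z_\beta$ | limit of $\mathcal L^{\rm sh}/\mathcal L(\mathsf S)$ at $\lambda_0$ |
|---|---|---|---|---|
| 0.05 | 1.96 | 1.25 | 0.64 | 0.84 |
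| 0.01 | 2.58 | 1.52 | 0.59 | 0.86 |
| 0.001 | 3.29 | 1.86 | 0.57 | 0.87 |
| $\to0$ | $\to\infty$ | $\to\infty$ | $1/2$ | $2/\sqrt5$ |

## V. Optimal leakage of a binary value against informed adversaries

A *$t$-informed* adversary knows $t$ records other than the target's. A mechanism is *leak-free* against such adversaries if its leakage is zero after conditioning the prior on any values of any $t$ other records. The uninformed adversary has $t=0$, and the strong adversary has $t=n-1$.

**Theorem 9 (The cost of known records).** Let $k=2$, $0\le t\le n-1$ and $0<\beta\le1/4$. Consider $(\alpha,\beta)$-accurate mechanisms that are leak-free against $t$-informed adversaries with the uniform prior. The least possible error is

$$\alpha=\Theta\Big(\min\big\{n,\sqrt{n\,(t+\ln(1/\beta))}\big\}\Big),$$

with absolute constants. The same holds if the mechanism must be leak-free for every i.i.d. prior.

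Zero leakage against the strong adversary therefore forces error of order $n$. Differential privacy, however, can be added at no asymptotic cost.

**Proposition 10 (Compatibility with DP).** Fix $0<\epsilon\le1$ and $c>0$. The limit in Corollary 7 is attained by $(\epsilon,n^{-c})$-DP mechanisms. If $\lambda>\lambda_0$, their leakage is zero for all large $n$.

## VI. Optimal leakage of a generic value $k\ge2$

### A. A lower bound

Under the uniform prior, let $D^+=\max_aD_a$ and $D^-=\max_a(-D_a)$. The maximum-load formula of [1] reads $\mathcal L(\mathsf S)=\mathbb ED^+/n$.

**Proposition 11 (Lower bound for all mechanisms).** For all $n$, $k$, $\alpha$ and $\beta$,

$$n\,\mathcal L^*(\alpha,\beta)\ \ge\ (1-\beta)\,\mathbb E[D^+-2\alpha]_+-\beta\,\mathbb ED^- .$$

### B. Asymptotic trade-off

For large $k$ this bound is asymptotically attained. The natural unit of error is $\mu=\sqrt{2(n/k)\ln k}$, the typical size of the largest sampling deviation.

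**Theorem 12 (Optimal leakage for many values).** Fix $\rho>0$ and $0\le\beta<1$. If $k\to\infty$ and $n/(k\ln k)\to\infty$, then $\mathcal L(\mathsf S)\sim\mu/n$ and

$$\frac{\mathcal L^*(\rho\mu,\beta)}{\mathcal L(\mathsf S)}\longrightarrow\big[(1-\beta)(1-2\rho)-\beta\big]_+ .$$

An error of half the sampling deviation thus removes all but a vanishing fraction of the leakage, even when $\beta=0$.

With its usual unbiased estimator, $k$-RR gains nothing at this accuracy. On a constant dataset, its estimate of the common value's count has standard deviation at least $\sqrt{n(1-p)}$, whereas $\mu=o(\sqrt n)$. By the central limit theorem, accuracy forces $p\to1$. By (1), the leakage ratio then tends to 1.

### C. Zero leakage for every i.i.d. prior

For $k\ge3$, the most likely values can be tied under many non-uniform priors. The next construction handles all such priors at once.

**Theorem 13 (Releases that preserve the prior ranking).** For each $k\ge2$ there are constants $C_k,c_k>0$ such that the following hold for $0<\beta\le1/4$.

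1. For every $n$ there is a $(C_k\sqrt{n\ln(1/\beta)},\beta)$-accurate mechanism $\mathsf M$ such that, for every i.i.d. prior $\pi$, target $i$ and output $y$,
$$\pi_a\ge\pi_b\quad\Longrightarrow\quad\Pr(X_i=a,\,Y=y)\ge\Pr(X_i=b,\,Y=y).$$
In particular, $\mathcal L(\pi,\mathsf M)=0$ for every $\pi$.
2. Any sequence of $(\alpha_n,\beta)$-accurate mechanisms with zero leakage under the uniform prior has $\liminf_n\alpha_n/\sqrt n\ge c_k\sqrt{\ln(1/\beta)}$.

Because the whole ranking is preserved, the release is also useless to an adversary who is allowed several guesses.

## VII. Discussion

- **Noise versus pooling.** Theorem 8 supports the observation of [1] that local noise helps little: for binary values, no other randomizer does asymptotically better. Theorems 5 and 12 show that accuracy itself does not force this leakage.
- **Trust.** Our mechanisms protect against a consumer of the published statistic. The exact histogram must stay with a trusted party or inside a secure computation.
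- **Meaning of zero leakage.** Under the uniform prior it means independence from each record. Under other i.i.d. priors it means only that the best guess does not improve. We make no claim for correlated priors.
- **Open questions.** We do not determine the exact trade-off for fixed $k\ge3$. We also do not know whether Theorem 13 extends to $t$-informed adversaries with the error rate of Theorem 9.

## VIII. Conclusion

We determined the least single-target leakage of an accurate histogram against an uninformed adversary, exactly for two values and asymptotically for many values. An error below the sampling margin of error can remove the shuffle's leakage entirely in the first case, and all but a vanishing fraction of it in the second.

## Appendix

### A. Proofs of Sections III and IV

**Proof of Lemma 4.** Permuting a dataset preserves its histogram, so accuracy is preserved. Revealing the permutation can only help the adversary. Once it is revealed, she faces $\mathsf M$ with the same i.i.d. prior and a relabeled target. ∎

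**Proof of Theorem 5.** By Lemma 4 it suffices to consider channels $K(y\mid c)$, where $c$ is the number of $\mathtt a$'s. Put $\Delta_c=B_{c-1}-B_c$. Among the datasets with count $c$, the target holds $\mathtt a$ in $B_{c-1}$ and $\mathtt b$ in $B_c$. Hence

$$\mathcal L(\mathsf M)=\frac1{2^{n+1}}\sum_y\Big|\sum_c\Delta_cK(y\mid c)\Big|. \tag{3}$$

Call $c$ *low* if $c<n/2$ and *high* if $c>n/2$. Then $\Delta_c$ is negative on low counts, positive on high counts, and zero at $n/2$. Call $|\Delta_c|$ the *weight* of $c$.

Call an integer $j$ *admissible* if $\lfloor n/2\rfloor-w\le j\le\lfloor n/2\rfloor$. For admissible $j$, telescoping gives

$$\sum_{c\le j}|\Delta_c|=B_j,\qquad\sum_{c>j+w}|\Delta_c|=B_{j+w}. \tag{4}$$

In particular, the low counts and the high counts each have total weight $B_*$. The sequence $B_j$ is unimodal with a mode at $\lfloor n/2\rfloor$. So $\Gamma=\max_j(B_j+B_{j+w})$ is attained at an admissible $j$.

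*Lower bound.* Take such a $j$. Let $s(y)=1$ if the estimated count exceeds $j+(w+1)/2$, and $s(y)=-1$ otherwise. Let $g(c)=\sum_ys(y)K(y\mid c)$.

Since $2\alpha<w+1$, accuracy gives $g(c)\le-(1-2\beta)$ for $c\le j$, and $g(c)\ge1-2\beta$ for $c>j+w$. Elsewhere $|g|\le1$. By (3) and (4),

$$2^{n+1}\mathcal L(\mathsf M)\ge\sum_c\Delta_cg(c)\ge(1-2\beta)\Gamma-(2B_*-\Gamma)=2\big((1-\beta)\Gamma-B_*\big).$$

*A matching.* Join a low count $c$ to a high count $c'$ when $c'-c\le w$. Consider an independent set of this bipartite graph, and let $j$ be the maximum of $\lfloor n/2\rfloor-w$ and its low elements. Then $j$ is admissible, and the set lies in $\{c\le j\}\cup\{c>j+w\}$. Its weight is therefore at most $\Gamma$.

So every vertex cover has weight at least $2B_*-\Gamma$. By the max-flow min-cut theorem, some fractional matching with vertex capacities $|\Delta_c|$ has at least this value. It leaves the same unmatched weight $r\le\Gamma-B_*$ on each side.

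*The mechanism.* The count $n/2$, if it exists, is released exactly. Every other count $c$ distributes its weight among outputs, where assigning weight $u$ to $y$ means $K(y\mid c)=u/|\Delta_c|$.

1. Each count sets aside a fraction $\beta$ of its weight as *spare*.
2. An edge $(c,c')$ with flow $u$ gets an output with estimate $(c+c')/2$. Each endpoint assigns it weight $(1-\beta)u$.
3. Each count $c$ assigns its remaining non-spare weight to an output $y_c$ with estimate $c$. These weights total $(1-\beta)r$ on each side.
4. The spare weight of each side, $\beta B_*$ in total, is added to the outputs $y_c$ of the opposite side. This stops when they all have equal low and high weight, or when the spare weight runs out.
5. Any remaining spare weight, which is equal on the two sides, goes to one further output.

Only spare weight can produce an error above $w/2\le\alpha$, so the mechanism is $(\alpha,\beta)$-accurate. Only the outputs $y_c$ can contribute to (3). Therefore

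$$\mathcal L(\mathsf M)=2^{-n}\big[(1-\beta)r-\beta B_*\big]_+\le2^{-n}\big[(1-\beta)\Gamma-B_*\big]_+ .\qquad∎$$

**Proof of Proposition 6.** By symmetry, assume that $\mathtt a$ has probability $q\ge1/2$. Then

$$\mathcal L\big((q,1-q),\mathsf M\big)=\sum_y\Big[-\sum_cq^c(1-q)^{n-c}\Delta_cK(y\mid c)\Big]_+ .$$

The sign of $\Delta_c$ is that of $c-n/2$. Hence $q^c(1-q)^{n-c}\Delta_c\ge(q(1-q))^{n/2}\Delta_c$. Substituting this bound and comparing with the same formula at $q=1/2$ proves the claim. ∎

**Proof of Corollary 7.** Let $v_j=(2j-n+1)/\sqrt n$. The local limit theorem gives $B_j/B_*=e^{-v_j^2/2}+o(1)$ uniformly in $j$. Also $v_{j+w}-v_j\to2\lambda$. Thus $\Gamma/B_*\to G(\lambda)$, and the limit follows from Theorem 5.

The maximum defining $G$ is attained at some $v\in[0,\lambda]$. Moving the points $-v$ and $2\lambda-v$ toward zero increases the sum. So $G$ decreases strictly and continuously from 2 to 1, which gives the unique $\lambda_0$. For $\lambda>\lambda_0$, the bracket in Theorem 5 is eventually negative.

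Taking $v=0$ gives $G(\lambda)\ge1+e^{-2\lambda^2}$. Now let $\lambda$ be large. For $1/\lambda\le v\le\lambda$, the sum is at most $e^{-1/(2\lambda^2)}+e^{-\lambda^2/2}\le1$. For $0\le v\le1/\lambda$, it is at most $1+e^{2-2\lambda^2}$. Hence $2\lambda_0^2=\ln(1/\beta)+O(1)$ as $\beta\to0$, while $z_\beta^2\sim2\ln(1/\beta)$. ∎

**Proof of Theorem 8.** Encode the values as $\pm1$, and let $S=n^{-1/2}\sum_iX_i$. Accuracy means that some estimate $\hat S$ satisfies $|\hat S-S|\le\lambda$ with probability at least $1-\beta$ on every dataset.

*Upper bound.* Use randomized response with $\theta=2p-1\in(0,1)$, and divide the sum of the messages by $\theta\sqrt n$. On every dataset this estimate is unbiased, with variance $\theta^{-2}-1$. By the Berry–Esseen theorem, it is accurate for all large $n$ whenever $\theta^{-2}-1<\lambda^2/z_\beta^2$. By (1), its leakage ratio is $\theta$.

*Leakage of an arbitrary protocol.* Let $Z_i$ be the message of user $i$. Under the uniform prior, put

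$$m_i=\mathbb E[X_i\mid Z_i],\qquad T=n^{-1/2}\sum_im_i .$$

By exchangeability, $\mathbb E[X_1\mid Y]=T/\sqrt n$. So the leakage ratio is $\mathbb E|T|/\mathbb E|S|$.

Take any sequence of accurate protocols. Pass to a subsequence on which the ratio tends to its lower limit and $\mathbb Em_1^2\to\theta^2$ for some $\theta\in[0,1]$. The $m_i$ are i.i.d., centered and bounded by 1. Hence $T$ converges in law to $T_\infty\sim N(0,\theta^2)$. Since $\mathbb ET^2\le1$, the ratio tends to $\theta$. We may assume that $v=1-\theta^2>0$, since otherwise there is nothing to prove.

*Accuracy of an arbitrary protocol.* Given all messages, the $X_i$ are independent with means $m_i$. The conditional variance of $S-T$ tends to $v$ in probability. By Berry–Esseen, the Kolmogorov distance between its conditional law and $N(0,v)$ tends to zero in probability.

Let $\varphi_u$ denote the density of $N(0,u)$. Fix $A>0$, and put $\psi=\mathbf 1_{[-A,A]}/\varphi_1$. Accuracy holds on every dataset, so

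$$(1-\beta)\,\mathbb E\psi(S)\le\mathbb E\big[\psi(S)\mathbf 1_{|\hat S-S|\le\lambda}\big].$$

The left side tends to $2A(1-\beta)$. On the right side, condition on the messages. The functions $\psi\mathbf 1_I$, for intervals $I$, have uniformly bounded variation. So the right side is at most $\mathbb E\Psi(T)+o(1)$, where

$$\Psi(u)=\sup_{|I|=2\lambda}\int_I\psi(s)\,\varphi_v(s-u)\,ds .$$

The function $\Psi$ is bounded and continuous. Therefore $2A(1-\beta)\le\mathbb E\Psi(T_\infty)$.

If $\theta=0$, then $\mathbb E\Psi(T_\infty)\le2\lambda$, which is impossible for large $A$. So $\theta>0$. Put $\sigma^2=v/\theta^2$. Use the identity

$$\varphi_{\theta^2}(u)\,\varphi_v(s-u)=\varphi_1(s)\,\varphi_{\theta^2v}(u-\theta^2s)$$

and substitute $u=\theta^2r$. This gives

$$\mathbb E\Psi(T_\infty)=\int\sup_{|I|=2\lambda}\int_{I\cap[-A,A]}\varphi_{\sigma^2}(r-s)\,ds\,dr\le2A\Pr\big(|N(0,\sigma^2)|\le\lambda\big)+\sigma .$$

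The first term bounds the range $|r|\le A$. For $|r|>A$, the inner integral is at most $\Pr(N(0,\sigma^2)>|r|-A)$, which gives the second term.

Letting $A\to\infty$ yields $\lambda/\sigma\ge z_\beta$. Equivalently, $\theta^{-2}\le1+\lambda^2/z_\beta^2$. ∎

### B. Proofs of Section V

**Proof of Theorem 9.** Encode the values as $\pm1$, and put $d=t+1$ and $U=\sum_ix_i$. Expectations and norms refer to the uniform prior.

A mechanism is leak-free exactly when $\Pr(Y=y\mid X_I=x_I)$ does not depend on $x_I$, for every $y$ and every set $I$ of $d$ users. Equivalently, every column $x\mapsto\mathsf M(y\mid x)$ is orthogonal to all mean-zero polynomials of degree at most $d$.

*Upper bound.* A constant output has error $n/2$. For the other bound, fix an integer $r\ge1$ and consider the cells

$$A=\{j\sqrt n<\pm U\le(j+1)\sqrt n\},\qquad j\ge r.$$

Hoeffding's inequality gives $\Pr(A)\le e^{-j^2/2}$. Put $\eta_A=e^d\sqrt{\Pr(A)}$ and $\eta=\sum_A\eta_A$. Some $r=O(\sqrt{d+\ln(1/\beta)})$ makes $\eta\le\beta/2$.

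Every polynomial $f$ of degree at most $d$ on the cube satisfies $\|f\|_2\le e^d\|f\|_1$ [19, Theorem 9.22]. By Cauchy–Schwarz, $|\mathbb E[f\mathbf 1_A]|\le\eta_A\|f\|_1$. The Hahn–Banach theorem therefore gives a function $q_A$ with $|q_A|\le\eta_A$ such that $\mathbf 1_A-q_A$ is orthogonal to all these polynomials.

Release the label $A$ with probability

$$\frac{\mathbf 1_A(x)-q_A(x)+\eta_A}{1+2\eta}.$$

These numbers are nonnegative and sum to at most 1. With the remaining probability, release the estimate $U=0$. All columns have the required orthogonality.

A dataset in a cell receives its own label with probability at least $1/(1+2\eta)\ge1-\beta$. Any other dataset receives the estimate 0 with probability at least $1-2\eta\ge1-\beta$. In both cases the error in $U$ is at most $r\sqrt n$.

Precomposing with $\mathsf S$ preserves accuracy and orthogonality. Once $t$ records are fixed, the result is a histogram mechanism on the other $n-t$ users, with zero leakage under the uniform prior. By Proposition 6, it is leak-free for every i.i.d. prior.

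*Lower bound in terms of $t$.* Let $j$ be the largest odd integer with $j\le d$. Let $g(x)$ be the expected sign of the estimate of $U$. It is a linear combination of columns, so $\mathbb E[gU^j]=0$. When $|U|>2\alpha$, accuracy gives $g\cdot\operatorname{sign}U\ge1-2\beta\ge1/2$. Hence

$$0\ge\tfrac12\mathbb E|U|^j-\tfrac32(2\alpha)^j,\qquad\text{so}\qquad2\alpha\ge\|U\|_j/3 .$$

Split the users into $j$ blocks of size $m=\lfloor n/j\rfloor$ and a remainder. By the Paley–Zygmund inequality, each block sum is at least $\sqrt m/2$ with probability at least $3/32$. The remainder's sum is nonnegative with probability at least $1/2$. Thus $\|U\|_j=\Omega(j\sqrt m)=\Omega(\sqrt{nd})$.

*Lower bound in terms of $\beta$.* The mechanism also has zero leakage against the uninformed adversary. Let $j=\lfloor(n-1)/2\rfloor$ and $w=\lfloor2\alpha\rfloor$. Theorem 5 gives $B_{j+w}/B_*\le\beta/(1-\beta)\le\sqrt\beta$. If $w\le n/4$, then

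$$\frac{B_{j+w}}{B_*}\ge\Big(\frac{n/2-w}{n/2+w}\Big)^w\ge e^{-8w^2/n}.$$

Therefore $2\alpha\ge w\ge\frac14\min\{n,\sqrt{n\ln(1/\beta)}\}$. ∎

**Proof of Proposition 10.** Balle et al. [4, Theorem 3.1] proved the following for $\epsilon\le1$. Replace each record independently by a uniform value with probability

$$\gamma=\max\Big\{\frac{14k\ln(2/\delta)}{(n-1)\epsilon^2},\ \frac{27k}{(n-1)\epsilon}\Big\}.$$

If $\gamma<1$, then the resulting histogram is $(\epsilon,\delta)$-DP.

Take $k=2$ and $\delta=n^{-c}$. To the resulting histogram, apply the mechanism $\mathsf M$ of Theorem 5 with parameters $(\alpha-n^{1/4},\,\beta-n^{-1/8})$. Post-processing preserves DP.

The expected number of replaced records is $O(\ln n)$. For large $n$, Markov's inequality shows that more than $n^{1/4}$ are replaced with probability at most $n^{-1/8}$. So the cascade is $(\alpha,\beta)$-accurate.

Under the uniform prior, the perturbed records $X_i'$ are again i.i.d. uniform, and

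$$\Pr(X_i=a,\,Y=y)=(1-\gamma)\Pr(X'_i=a,\,Y=y)+\tfrac\gamma2\Pr(Y=y).$$

The cascade therefore leaks $(1-\gamma)\mathcal L(\mathsf M)$. The changes in $\alpha$ and $\beta$ do not affect the limit computed in the proof of Corollary 7, so both claims follow. ∎

### C. Proofs of Section VI

**Proof of Proposition 11.** By Lemma 4, consider a histogram mechanism. Let $\hat D$ be the resulting estimate of $D$. The adversary guesses a value maximizing $\hat D_a$ if this maximum exceeds $\alpha$. Otherwise she guesses uniformly. By (2), $n$ times her advantage is the expectation of $D$ at her guess.

Suppose the estimate is accurate. In the first case, $D$ at her guess is at least $\max_a\hat D_a-\alpha\ge[D^+-2\alpha]_+$. In the second case its mean is 0, which equals $[D^+-2\alpha]_+$ because $D^+\le2\alpha$.

If the estimate is inaccurate, $D$ at her guess is still at least $-D^-$. Given the dataset, this happens with probability at most $\beta$. ∎

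**Proof of Theorem 12.**

*Typical loads.* We have $\sqrt{n/k}\ll\mu\ll n/k$. The moderate-deviation estimate for binomials therefore gives $\Pr(\pm D_a>s\mu)=k^{-s^2+o(1)}$ for each fixed $s>0$.

Multinomial counts are negatively associated [20]. So the number of values with $D_a>s\mu$ has variance at most its mean. For $0<s<1$, this number is thus $k^{1-s^2+o(1)}$ with probability tending to 1. The same holds for $-D_a$.

Together with a union bound for $s>1$, this shows that $D^\pm/\mu\to1$ in probability. For large $k$, Bernstein's inequality gives $\Pr(\max_a|D_a|>s\mu)\le2k^{1-2s}$ for all $s\ge4$. So $D^\pm/\mu$ is uniformly integrable, and $\mathbb ED^\pm\sim\mu$. This proves $\mathcal L(\mathsf S)\sim\mu/n$, and Proposition 11 gives the lower bound.

*Levels.* For the upper bound, assume $\beta\le1/2$. The remaining cases follow by monotonicity in $\beta$, since the claimed limit is zero at $\beta=1/2$. Fix a large integer $q$, and put $\xi=1/q$ and $J=\lfloor2\rho/\xi\rfloor-2\ge1$.

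Sort the histogram in decreasing order, and regard $D$ as a function of the position in this order. For $1\le j\le q-1$, let $A_j^\pm$ be the set of positions where

$$j\xi\mu<\pm D\le(j+1)\xi\mu .$$

For $j=q-1$, raise the upper limit to $(1+\xi)\mu$. Call the sorted histogram *typical* if $\max|D|\le(1+\xi)\mu$ and

$$\min\{|A_l^+|,|A_l^-|\}\ge q^2|A_j^+|\qquad\text{for all }1\le l<j\le q-1.$$

Since $|A_j^\pm|=k^{1-(j\xi)^2+o(1)}$, it is typical with probability tending to 1.

*Pools.* For a typical histogram and $2\le j\le q-1$, let $j^\circ=\max\{1,j-J\}$. As functions of the sorted histogram, choose:

- pairwise disjoint sets $E_j\subseteq A^+_{j^\circ}$ with $|E_j|=q|A_j^+|$;
- the *pools* $P_j=E_j\cup\big(A_j^+\setminus\bigcup_lE_l\big)$;
- sets $N_j\subseteq A^-_{j-1}$ with $|N_j|=|P_j|$, and bijections between $P_j$ and $N_j$.

Typicality makes these choices possible, and all the sets $P_j$ and $N_j$ are disjoint.

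On $P_j$, the counts span at most $(J+2)\xi\mu\le2\rho\mu$. The set $E_j$ makes up at least a fraction $1-\xi$ of $P_j$. So the average of $D$ on $P_j$ is at most $(j^\circ+3)\xi\mu$.

*The mechanism.* If the histogram is atypical, release it exactly. Otherwise, release the sorted histogram together with a list of the $k$ values, formed as follows.

1. List the values by decreasing count, breaking ties uniformly.
2. Permute the entries within each $P_j$ uniformly.
3. With probability $\beta$, exchange the entries of $P_j$ and $N_j$ for all $j$.

A value listed in $P_j$ is estimated by the midpoint of the range of counts on $P_j$. Any other value is estimated by the count at its position. Unless the exchange occurs, every error is at most $\rho\mu$. So the mechanism is $(\rho\mu,\beta)$-accurate.

*Its leakage.* Given the sorted histogram, the list in step 1 is a uniform permutation under the uniform prior. The released list is therefore independent of the rearrangement in steps 2 and 3. So the posterior mean of $D$ for the value in a given position is just its average over the rearrangement.

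For a position in $P_j$, put $s=j\xi$. The posterior mean is at most

$$\mu\xi\big((1-\beta)(j^\circ+3)-\beta(j-1)\big)\le\mu\big((1-\beta)[s-2\rho]_+-\beta s+6\xi\big).$$

The right side is convex in $s\in[0,1]$. Evaluating it at the endpoints bounds it by

$$\mu\big([(1-\beta)(1-2\rho)-\beta]_++6\xi\big).$$

For a position in $N_j$, the posterior mean is at most $\mu\xi\big(\beta(j+2)-(1-\beta)(j-1)\big)\le3\xi\mu$. For any other position it is at most $2\xi\mu$.

By uniform integrability, atypical histograms contribute $o(\mu/n)$ to (2). The upper bound follows by letting $q\to\infty$. ∎

For Theorem 13, call a polynomial $f(\pi)$ *flat* if, for all $a\ne b$, its derivative in the direction $\mathbf e_a-\mathbf e_b$ vanishes at every interior point of the simplex with $\pi_a=\pi_b$. Sums and products of flat polynomials are flat. Symmetric polynomials are flat.

**Lemma 14 (Flatness preserves rankings).** Let $\mathsf M$ be a histogram mechanism, and suppose that $f_y(\pi)=\Pr_\pi(Y=y)$ is flat. Then $\pi_a\ge\pi_b$ implies $\Pr_\pi(X_i=a,Y=y)\ge\Pr_\pi(X_i=b,Y=y)$.

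*Proof.* Write $f_y(\pi)=\sum_hc_h\pi^h$, where $h$ ranges over histograms and $c_h\ge0$. By (2), the difference of the two probabilities is $F(\pi)/n$, where

$$F(\pi)=\sum_hc_h(h_a-h_b)\pi^h=\pi_a\partial_af_y-\pi_b\partial_bf_y .$$

By continuity, assume that $\pi$ is positive. Obtain $\pi'$ by replacing both $\pi_a$ and $\pi_b$ with $\sqrt{\pi_a\pi_b}$. Since $\pi_a\ge\pi_b$, we have $(h_a-h_b)\pi^h\ge(h_a-h_b)(\pi')^h$ for every $h$. So $F(\pi)\ge F(\pi')$. Flatness and the homogeneity of $F$ give $F(\pi')=0$. ∎

**Proof of Theorem 13, part 1.** The mechanism releases an unlabeled histogram and a noisy ordering of the values.

Let $g=\binom k2+2$. If $n<g$, a constant output suffices. Otherwise, draw $g$ disjoint groups of $m=\lfloor n/g\rfloor$ users uniformly at random. There is one group for each pair of values, one *order group*, and one *size group*. The random grouping makes the result a histogram mechanism.

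Let $\eta$ be $\beta$ times a small constant depending on $k$, and put $\tau=\sqrt{2m\ln(2/\eta)}$.

*Tests that vanish on ties.* Let $\varepsilon(N)$ be the probability that a sum of $N$ uniform signs exceeds $\tau$ in absolute value. For $N\le m$, we have $\varepsilon(N)\le\eta$. Using the counts $N_a,N_b$ in the group of the pair $\{a,b\}$, define

$$T_{ab}=\mathbf 1\{|N_a-N_b|>\tau\}-\varepsilon(N_a+N_b),\qquad t_{ab}(\pi)=\mathbb E_\pi T_{ab}.$$

If $\pi_a=\pi_b$, conditioning on $N_a+N_b$ shows that $t_{ab}(\pi)=0$. Moreover, $t_{ab}$ is unchanged when $\pi_a$ and $\pi_b$ are swapped. So its derivative along $\mathbf e_a-\mathbf e_b$ also vanishes at such points.

*A signed channel for the ordering.* Let $R$ be a graph on $\mathcal K$. Give each value a *score*: the average count, in the order group, over its connected component in $R$. Let $\kappa_R(\sigma)$ be the probability of obtaining the ordering $\sigma$ by sorting the scores, with ties broken uniformly. Define

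$$W_R=\prod_{ab\in R}(1-T_{ab})\prod_{ab\notin R}T_{ab},\qquad\widetilde K(\sigma)=\sum_RW_R\,\kappa_R(\sigma).$$

Since $\sum_RW_R=1$, we have $\sum_\sigma\widetilde K(\sigma)=1$.

We claim that $\mathbb E_\pi\widetilde K(\sigma)$ is flat. Under an i.i.d. prior the groups are independent, so the expectation of each term factors. Fix a pair $a,b$.

- A term with $ab\notin R$ contains the factor $t_{ab}$. Its derivative along $\mathbf e_a-\mathbf e_b$ therefore vanishes when $\pi_a=\pi_b$.
- If $ab\in R$, then exchanging the labels $a$ and $b$ gives a graph $R'$ that also contains $ab$ and has the same components. Swapping $\pi_a$ and $\pi_b$ turns $\mathbb E_\pi W_R$ into $\mathbb E_\pi W_{R'}$, because all groups have the same size. It leaves $\mathbb E_\pi\kappa_R(\sigma)=\mathbb E_\pi\kappa_{R'}(\sigma)$ unchanged, because this depends only on the total probabilities of the components. So the sum of these terms is invariant under the swap, and its derivative also vanishes when $\pi_a=\pi_b$.

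This proves the claim.

*Making the channel nonnegative.* Let $R_0$ be the graph of the pairs with $|N_a-N_b|\le\tau$. Expanding the products gives

$$\sum_R\big|W_R-\mathbf 1_{R=R_0}\big|\le(1+2\eta)^{\binom k2}-1=:\eta' .$$

Hence

$$K(\sigma)=\frac{\widetilde K(\sigma)+\eta'}{1+k!\,\eta'}\ \ge\ \frac{\kappa_{R_0}(\sigma)}{1+k!\,\eta'} \tag{5}$$

is a probability distribution on orderings.

Release $\sigma\sim K$ together with the sorted counts $s_1\ge\dots\ge s_k$ of the size group. The probability of $(s_1,\dots,s_k)$ is a symmetric polynomial in $\pi$. So every output probability is a product of flat polynomials, and Lemma 14 gives the ranking property.

*Accuracy.* Fix a dataset $x$, and let $u=(m/n)h(x)$. Apply Hoeffding's inequality for sampling without replacement [21]. Except with probability $gk\eta$, every count in every group is within $\tau$ of the corresponding entry of $u$. By (5), except with probability $k!\eta'$, the ordering $\sigma$ sorts the scores defined by $R_0$. Choose the constant in $\eta$ so that $gk\eta+k!\eta'\le\beta$.

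Suppose both events hold. Each edge of $R_0$ has $|u_a-u_b|\le3\tau$, so the score of each value $a$ is within $3k\tau$ of $u_a$. Sorting does not increase $\ell_\infty$ distances. Thus the $j$-th largest score is within $(3k+1)\tau$ of $s_j$, and

$$|s_j-u_{\sigma(j)}|\le(6k+1)\tau .$$

Estimate the count of $\sigma(j)$ by $ns_j/m$. Since $m\ge n/(2g)$, the error is at most $C_k\sqrt{n\ln(1/\beta)}$. ∎

**Proof of Theorem 13, part 2.** Suppose $\alpha_n/\sqrt n\to\lambda<\infty$ along a subsequence. The vector $D/\sqrt n$ has bounded second moment and converges in law to a centered Gaussian vector. Let $V$ be the largest coordinate of this limit. Both $\mathbb ED^+/\sqrt n$ and $\mathbb ED^-/\sqrt n$ tend to $\mathbb EV>0$. Proposition 11 gives

$$\mathbb E[V-2\lambda]_+\le\frac\beta{1-\beta}\,\mathbb EV .$$

The left side is at least $\mathbb EV-2\lambda$. Since $\beta\le1/4$, it follows that $\lambda\ge\mathbb EV/3$.

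The left side is also at least $\Pr(V\ge2\lambda+1)\ge e^{-O_k(1+\lambda^2)}$. Thus $\ln(1/\beta)=O_k(1+\lambda^2)=O_k(\lambda^2)$, as claimed. ∎
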